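# Rounds, Bits and Regret in the Personalised Federated $\mathcal X$-armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

In the personalised federated $\mathcal X$-armed bandit, each client maximises a mixture of its own objective and the average objective of the federation. It therefore relies on other clients to explore arms that are poor for them. We determine how much communication this requires. For a fixed number of clients, Lipschitz objectives on $[0,1]^D$ and near-optimality dimension $d>0$, we characterise the minimax regret jointly in the number of communication rounds, the number of bits and the level of personalisation. The bounds match up to polylogarithmic factors for any constant number of rounds, and up to $T^{o(1)}$ in general. They reveal a dichotomy when $d<D$: two clients attain the optimal regret $\widetilde\Theta(T^{(d+2)/(d+3)})$ in a constant number of rounds, whereas three or more need $\Theta(\log\log T)$. The lower bound allows arbitrary local adaptivity and arbitrary encodings. It rests on a random tree that is secret-shared between two clients.

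## 1 Introduction

Hospitals tuning a dosage, or devices tuning a controller, may wish to pool what they learn while still making individual decisions. Arabzadeh, Grant and Leslie (2024) model this as an $\mathcal X$-armed bandit (Bubeck et al., 2011) with the mixed objective of Hanzely and Richtárik (2020). A parameter $\alpha$ sets the weight that each client gives to its own objective. Their algorithm `PF-XAB` has regret $\widetilde O(T^{(d+2)/(d+3)})$ using logarithmically many phases, and they leave lower bounds open.

The purpose of the model is to trade learning performance against communication. That cost has two parts: how often the clients synchronise, and how much they send. The two interact. A client that hears from the others less often must search a larger region, and then has more to report. This article determines the whole trade-off.

### 1.1 Communication in Federated Bandits

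With finitely many arms, mixed objectives were studied by Shi et al. (2021), Réda et al. (2022) and Shidani and Vakili (2023), who obtain instance-dependent guarantees. For kernel bandits, Salgia et al. (2022) prove matching regret bounds that reflect the cost of exploring for others. Their lower bound does not address restricted communication.

For $\mathcal X$-armed bandits with a common objective ($\alpha=0$), Li et al. (2022) use logarithmically many rounds and about $T^{d/(d+2)}$ numbers per client. They argue that this volume is needed at the optimal regret. Li et al. (2023) treat purely local objectives under similarity assumptions.

The closest trade-offs concern a single learner. Feng et al. (2022) show that $\Theta(\log\log T)$ batches are necessary and sufficient for optimal regret in Lipschitz bandits. Lyu and Huang (2026) characterise the joint effect of batches and memory on the full Lipschitz class. These lower bounds do not transfer to a federation, because a client may adapt to its own rewards between rounds.

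Round lower bounds that allow such adaptivity are known for finitely many arms. They cover best-arm identification (Tao et al., 2019; Karpov and Zhang, 2022) and regret with identical clients (Karpov and Zhang, 2024). The last paper leaves non-identical clients as an open direction. Alistarh and Korhonen (2020) bound the bits needed for non-convex optimisation through set disjointness, with no restriction on rounds or on the near-optimal set.

### 1.2 Main Contributions

Suppose that $M$ clients have $r$ rounds and may each send $B$ bits. Define

$$\alpha_k=\begin{cases}0&\text{if $M=2$ and $r-k$ is odd},\\ \alpha&\text{otherwise.}\end{cases}$$

For resolutions $1=\epsilon_0\ge\epsilon_1\ge\dots\ge\epsilon_r>0$, put $N_k=\epsilon_{k-1}^{D-d}\epsilon_k^{-D}$, and let

$$\Phi(T,r,B)=\min\Big\{T\epsilon_r+\max_{k\le r}N_k\,\epsilon_k^{-2}(\alpha_k+\epsilon_{k-1})\ :\ N_k\le B\text{ for all }k\Big\}.\tag{1}$$

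Here $N_k$ counts the cells examined before round $k$. Each needs $\epsilon_k^{-2}$ pulls, and each pull costs $\alpha_k+\epsilon_{k-1}$. Our contributions are as follows.

1. **The trade-off.** The minimax regret is $\Phi(T,r,B)\,T^{\pm o(1)}$ for all $r$ and $B$, and $\widetilde\Theta(\Phi)$ for constant $r$ (Theorem 3.7).
2. **Two clients against three.** For fixed $\alpha>0$, unlimited bits and $M\ge3$, the $r$-round regret exponent is exactly $(d+2)/(d+3-q^r)$, where $q=(D-d)/(D+2)$. For $M=2$, a new relay algorithm reaches the limit $(d+2)/(d+3)$ in finitely many rounds. On an interval, three rounds suffice.
3. **Bits against rounds.** When bits are scarce, the $r$-round regret is $\widetilde\Theta(TB^{-1/d_r})$, where $d_r=d/(1-(1-d/D)^r)$. Logarithmic communication is thus possible in rounds but not in bits.

The main work is the lower bound, which is a form of round elimination (Miltersen et al., 1998). Its selector variables and final cut-and-paste step come from the set-disjointness argument of Bar-Yossef et al. (2004). The new difficulty is that a small near-optimality dimension forces the objective to have structure at every scale. All of that structure must be hidden from each client while its local objective stays Lipschitz.

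## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and use the sup norm on $\mathcal X=[0,1]^D$. The parameters $D\ge1$, $M\ge2$, $d\in(0,D]$, $C_0\ge16^D$ and $\bar\alpha<1$ are fixed and known. Positive constants $c,C$ depend only on these and may change between lines. The horizon $T$ is sufficiently large. The quantities $\alpha\in[0,\bar\alpha]$, $r\in[T]$ and $B\in[1,\infty]$ may depend on $T$.

### 2.1 Problem Formulation

**Clients and objectives.** Client $m$ has a local objective $\mu_m:\mathcal X\to[0,1]$. At step $t$ it pulls $x_{m,t}$ and privately observes an independent reward in $[0,1]$ with mean $\mu_m(x_{m,t})$. Its personalised objective is

$$\mu'_m=\alpha\mu_m+\gamma\sum_{n=1}^M\mu_n,\qquad\gamma=\frac{1-\alpha}{M}.$$

Write $\Delta_m(x)=\sup\mu'_m-\mu'_m(x)$. Since $\mu'_n-\mu'_m=\alpha(\mu_n-\mu_m)$, we have

$$\Delta_n\le\Delta_m+2\alpha.\tag{2}$$

**Communication.** The clients share a random seed $\Pi_0$. Rounds occur at times $t_1\le\dots\le t_r\le T$, and we set $t_0=0$ and $t_{r+1}=T$. In round $k$ the clients simultaneously send binary strings, and the server broadcasts the resulting tuple $\Pi_k$.

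As in Tao et al. (2019), $t_k$ may be any function of $\Pi_{<k}=(\Pi_0,\dots,\Pi_{k-1})$. Pulls and messages may depend arbitrarily on a client's own history and on earlier broadcasts. On every run, each client sends at most $B$ bits in total. The downlink is free, and clients can reproduce any computation of the server.

### 2.2 Performance Measure

The regret is $\mathbb E\sum_{m,t}\Delta_m(x_{m,t})$. We let $R^*(T,r,B)$ be its minimax value over the algorithms above and the instances satisfying the assumptions below.

### 2.3 Hierarchical Partitioning

Our algorithm uses the dyadic partition of $\mathcal X$, whose cells at depth $h$ have side $2^{-h}$. The lower bound does not restrict algorithms to any partition.

### 2.4 Assumptions

**Assumption 2.1 (Smoothness).** Every $\mu_m$ is $1$-Lipschitz.

**Assumption 2.2 (Near-optimality Dimension).** For every $m$ and $\epsilon\in(0,1]$, the set $\{x:\Delta_m(x)\le\epsilon\}$ is covered by $C_0\epsilon^{-d}$ balls of radius $\epsilon$.

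*Remark 2.3.* The upper bound uses Assumption 2.1 only through the existence of maximisers and the weak Lipschitz inequality $\Delta_m(y)\le2\Delta_m(x)+\|x-y\|$. The lower bound uses Lipschitz instances, so it also holds under the weaker smoothness assumption of Arabzadeh et al. (2024).

## 3 Algorithm and Analysis

We first record two properties of $\Phi$. Proofs of all lemmas are in Appendix A. Let

$$\Phi_\infty(T,B)=\min\{T\epsilon+(\alpha+\epsilon)\epsilon^{-d-2}:\ 0<\epsilon\le1,\ \epsilon^{-d}\le B\}.$$

**Lemma 3.1 (Stability).**

(a) For $\kappa\ge1$, $\Phi(T,r,B)\le3\kappa^{1/d}\Phi(T,r,\kappa B)$.

(b) We always have $\sqrt T\le\Phi_\infty\le\Phi\le T+2$. There is an integer $r_1=O(\log\log T)$ such that $\Phi\le e\Phi_\infty$ whenever $r\ge r_1$.

### 3.1 The `PF-Relay` Algorithm

The algorithm takes depths $0=h_0\le\dots\le h_r$, and we put $\epsilon_k=2^{-h_k}$. It has $r+1$ phases. For each target $m$ it maintains a set $\mathcal A_k^m$ of centres of depth-$h_k$ cells, starting from the centre of $\mathcal X$. To *estimate at depth $l$* is to average $\lceil6\cdot4^l\log T\rceil$ fresh pulls and round to the nearest multiple of $2^{-l}$.

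If $M\ge3$, every client *works for* every target in every phase. The method is then a federated form of the batched narrowing of Feng et al. (2022).

If $M=2$, the clients take turns. In phase $k$, client $m$ works for target $m$ when $r-k$ is odd, and the other client does so when $r-k$ is even. The worker already holds its partner's estimates, so it can evaluate $\mu'_m$ adaptively without communicating. In alternate phases each client explores only for itself, which is cheap.

> **Algorithm 1: `Prune`$(\mathcal A,h)$ for target $m$**
>
> For $l=1,\dots,h$:
> 1. Choose, by a fixed rule, one point of $\mathcal A$ in each depth-$l$ cell that meets $\mathcal A$.
> 2. Estimate $\mu'_m$ at these points by mixing estimates of the local objectives. Use the last broadcast where it supplies them. Otherwise estimate your own objective at depth $l$.
> 3. Remove from $\mathcal A$ all points of cells whose estimate is more than $3\cdot2^{-l}$ below the best.

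> **Algorithm 2: `PF-Relay`, phase $k$ at a client**
>
> 1. For each target $m$ that you work for, run `Prune`$(\mathcal A^m_{k-1},h_{k-1})$.
> 2. If $k\le r$, let $\mathcal A_k^m$ be the centres of the depth-$h_k$ cells inside the surviving depth-$h_{k-1}$ cells. Estimate your own objective at each of them, at depth $h_k$.
> 3. Until $t_k$, pull a survivor from step 1, using your own target if you worked for it.
> 4. If $k\le r$, send these sets and estimates.

Phase $k\le r$ lasts $\lceil CN_k4^{h_k}\log T\rceil$ steps, and the run stops at time $T$. Any list longer than Lemma 3.2 permits is truncated, so the time and bit budgets always hold. When $M\ge3$, pruning needs no pulls and all clients obtain the same sets.

**Lemma 3.2 (Quality of Retained Cells).** With probability at least $1-2MT^{-2}$, the following holds after every stage $l$ of every call to `Prune`. A cell containing a maximiser of $\mu'_m$ is retained. Every point of a retained cell has $\Delta_m\le13\cdot2^{-l}$. At most $C2^{dl}$ cells are retained.

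### 3.2 A Secret-Shared Family of Instances

Fix an algorithm whose worst-case regret is at most $R$, where $R\ge1$. Put

$$g=\lceil\log T\rceil,\qquad L=\begin{cases}g^{(D+5)r}&r<r_1,\\ g^{D+5}&r\ge r_1,\end{cases}\qquad\eta=\frac1L,$$

$$b=(g-2)^D,\qquad p=g^{d-D}\Big(1-\frac1g\Big),\qquad\ell_j=L^{-(2D+2)/d}g^{-j},\qquad y_j=\frac{\ell_{j+1}}{4L}.$$

Let $H$ be the largest integer with $\gamma y_HT>2R$. Then

$$H\le g,\qquad Tg^{-H}\le L^CR.\tag{3}$$

If $H<3/d$, then $R\ge TL^{-C}$, which already gives the lower bound we seek. So assume $H\ge3/d$. Write $N(h,j)=g^{Dj-(D-d)h}$. For $0\le h\le j\le H$,

$$p^hb^j\ge cN(h,j),\qquad pb\le g^d,\qquad p\ge g^{-D}/2,\qquad1-p\ge1/g.\tag{4}$$

**The tree.** The root is the cube $K$ of side $\ell_0$ centred at $(\frac14,\dots,\frac14)$. Divide each node into $g^D$ equal open cubes. Its children are the $b$ cubes that do not touch its boundary. Stop at depth $H$.

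A node $v$ of depth $j\ge1$ and centre $c_v$ carries a bump of height $y_j$:

$$\varphi_v(x)=\frac1{4L}\begin{cases}\min\{\ell_{j+1},\operatorname{dist}(x,\mathcal X\setminus v)\}&j<H,\\ (\ell_{H+1}-\|x-c_v\|)_+&j=H.\end{cases}$$

Each bump vanishes outside its node and is constant on the node's children.

**The shares.** Every non-root node has four independent *node variables*:

- a mask $Z_v$, uniform on $[L]$;
- a selector $S_v$, uniform on $\{0,1\}$;
- two Bernoulli$(p)$ bits $\xi^0_v$ and $\xi^1_v$.

Its two shares are

$$Y^0_v=Z_v+\xi^0_v\mathbf 1\{S_v=0\},\qquad Y^1_v=L-Z_v+\xi^1_v\mathbf 1\{S_v=1\}.$$

Let $\theta_v=Y_v^0+Y_v^1-L$. A node is *on* if $\theta_v\ge1$ and *off* otherwise. It is *live* if it and all its non-root ancestors are on. Put $F^s=\sum_vY^s_v\varphi_v$, and write $Y^s$ for the family $(Y^s_v)_v$.

**The objectives.** The shares $Y^s$ belong to client $n_s$, called *holder $s$*. We take $n_1=2$ always. We take $n_0=3$ if $M\ge3$, and $n_0=1$ if $M=2$. This is the only place where the number of clients changes the construction.

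Let $w_n=\gamma+\alpha\mathbf 1\{n=1\}$ be the weight of $\mu_n$ in $\mu_1'$. With $x^\circ=(\frac34,\dots,\frac34)$, define

$$\psi(x)=(\tfrac18-\operatorname{dist}(x,K))_+,\qquad\psi^\circ(x)=(\tfrac18-\|x-x^\circ\|)_+.$$

Set $u_1=\frac12$ and $u_n=\frac14$ for $n\ne1$. Let $\bar u=\sum_nw_nu_n$ and $\tau=\frac12+\frac{\bar u}8+\gamma(L+1)\sum_{j=1}^Hy_j$. Rewards are Bernoulli with means

$$\mu_n=\tfrac12+u_n\psi+(8\tau-4)\psi^\circ+\frac\gamma{w_n}\sum_{s:\,n_s=n}F^s.$$

The masks cancel in $\mu_1'$, which sees only the sums $L+\theta_v$. Every client obtains the value $\tau$ at $x^\circ$.

**The laws.** Under $Q$, the node variables are independent across nodes. In addition, $V=(V_1,\dots,V_H)$ is a uniform path from the root, independent of the node variables and of the run.

Let $P_h$ be $Q$ conditioned on $V_1,\dots,V_h$ being on, with $P_0=Q$. To obtain $P_j^{aa'}$, draw $V$ and the node variables from $P_{j-1}$, replace the shares of $V_j$ by $(Z_{V_j}+a,\ L-Z_{V_j}+a')$, and run the algorithm. Write $P_j^{[0]}=P_j^{10}$ and $P_j^{[1]}=P_j^{01}$.

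Ignoring the selector and bits of $V_j$,

$$P_j^{00}=P_{j-1}(\,\cdot\mid V_j\text{ off}),\qquad P_j=\tfrac12(P_j^{10}+P_j^{01}).\tag{5}$$

If we also ignore the mask of $V_j$, while keeping its shares, then shifting that mask by one gives

$$\mathrm{TV}(P_j^{10},P_j^{01})\le\eta,\qquad\mathrm{TV}(P_H^{11},P_H^{02})\le\eta.\tag{6}$$

Under $P_H^{11}$ the leaf $V_H$ is a *needle*: it is the only node with $\theta_v=2$.

**Lemma 3.3 (Valid Instances).** Under all these laws the local objectives take values in $[\frac12,\frac34]$. Let $G$ be the event that, for every $j$, at most $L^2g^{dj}$ nodes of depth $j$ are live.

(a) Under $Q$, each $P_j^{00}$ and $P_H^{11}$, the event $G$ has probability at least $1-\eta$. On $G$, Assumptions 2.1 and 2.2 hold.

(b) Under $Q$, if $x$ lies in an off node of depth $j$, then $\Delta_n(x)\ge\gamma y_j+\frac\alpha{64}\mathbf 1\{n\ne1\}$.

(c) Under $P_H^{11}$, $\Delta_1(x)\ge\gamma y_H$ for all $x\notin V_H$.

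### 3.3 Theoretical Analysis

We track how much the messages reveal about the path $V$. Let $\Gamma_j$ consist of $V$, all node variables at depths other than $j$, all masks at depth $j$, and all selectors at depth $j$ except that of $V_j$.

**Definition 3.4 (Leakage).** Let $\lambda_s(j,k)$ be the total variation distance between the laws of $(\Gamma_j,Y^{1-s},\Pi_{\le k})$ under $P_j^{00}$ and under $P_j^{[s]}$.

Small leakage means that holder $s$ has not revealed its bit at $V_j$, even to an observer who knows the other holder's entire objective. Clearly $\lambda_s(j,0)=0$.

In what follows, $\Lambda=L^{C}$ for a sufficiently large constant $C$. The key lemma says that a holder who has been told nothing below depth $h$ must pay for about $N(h,j)$ nodes in order to reveal the right one at depth $j$.

**Lemma 3.5 (Round Elimination).** Let $0\le h<j\le H$, $k\in[r]$, $s\in\{0,1\}$ and $\delta\ge0$. Suppose that $\lambda_{1-s}(i,k-1)\le\delta$ for all $h<i<j$. If either

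$$N(h,j)>\Lambda B\qquad\text{or}\qquad N(h,j)\,g^{2j}\big(g^{-h}+\alpha\mathbf 1\{n_s\ne1\}\big)>\Lambda R,\tag{7}$$

then $\lambda_s(j,k)\le g^{D+3}(\delta+\eta)$.

**Lemma 3.6 (The Needle Must Be Found).**

(a) $\lambda_1(H,r)+\lambda_0(H,r-1)>1/8$.

(b) $N(H-1,H)\le\Lambda B$ and $N(H-1,H)\,g^{2H}(g^{1-H}+\alpha)\le\Lambda R$.

We can now prove the main result.

**Theorem 3.7 (Regret, Rounds and Bits).** For all $\alpha\in[0,\bar\alpha]$, $r\in[T]$ and $B\in[1,\infty]$,

$$(\log T)^{-C\min\{r,\log\log T\}}\,\Phi(T,r,B)\ \le\ R^*(T,r,B)\ \le\ (\log T)^C\,\Phi(T,r,B).$$

For $r\ge r_1$, the lower bound holds with the factor $(\log T)^{-C}$.

*Proof. Upper bound.* By Lemma 3.1(b) we may assume $r\le r_1$. If $B\le C\log^2T$, then $\Phi\ge TB^{-1/d}$ and the trivial bound $MT$ suffices.

Otherwise take a minimiser of (1) for the budget $B'=B/(C\log^2T)$, and round its resolutions up to powers of two. This changes each term by at most a constant factor. Since $\Phi\le T+2$, all depths are $O(\log T)$.

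By Lemma 3.2, $|\mathcal A_k^m|\le CN_k$. A point and its estimate take $O(\log T)$ bits. Each client therefore sends $O(rB'\log T)$ bits, which is at most $B$ if the constant in $B'$ is large enough.

Work on the event of Lemma 3.2. By (2), a client $n$ working for $m$ in phase $k\le r$ has $\Delta_n\le\Delta_m+2\alpha_k$. Stage $l$ of pruning uses $O(2^{(d+2)l}\log T)$ pulls, each costing $O(2^{-l}+\alpha_k)$. Every other pull in the phase costs $O(\epsilon_{k-1}+\alpha_k)$. Summing the geometric series, the work fits in the phase and its regret is

$$O\big(N_k\epsilon_k^{-2}(\alpha_k+\epsilon_{k-1})\log T\big).$$

In the final phase each client pulls only for its own target, at a cost of $O(\epsilon_r^{-d-1}\log T+T\epsilon_r)$. The failure event contributes $O(1)$. The total is $O(r\log T\cdot\Phi(T,r,B'))$, and Lemma 3.1(a) finishes the bound.

*Lower bound.* We show that $\Phi(T,r,B)\le L^CR$. This suffices, and it also shows that requiring $R\ge1$ loses nothing, since $\Phi\ge\sqrt T$.

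If $r\ge r_1$, take $\epsilon=g^{-H}$. Lemma 3.6(b) and (3) give $\Phi_\infty(T,\Lambda B)\le L^CR$, and Lemma 3.1 applies.

Now let $r<r_1$. Put $s_k=1$ if $r-k$ is even and $s_k=0$ otherwise. Then $\alpha\mathbf 1\{n_{s_k}\ne1\}=\alpha_k$. Call a pair $h\le j$ *affordable in round $k$* if

$$N(h,j)\le\Lambda B\qquad\text{and}\qquad N(h,j)\,g^{2j}(g^{-h}+\alpha_k)\le\Lambda R.$$

By Lemma 3.6(b), $(h,h)$ is affordable in every round for each $h\le H$. We may therefore set $h_0=0$ and let $h_k$ be the largest $j\in\{h_{k-1},\dots,H\}$ for which $(h_{k-1},j)$ is affordable in round $k$.

Define $\delta_0=0$ and $\delta_k=g^{D+3}(\delta_{k-1}+\eta)$. Since $s_{k-1}=1-s_k$, Lemma 3.5 and induction give

$$\lambda_{s_k}(j,k)\le\delta_k\le g^{(D+4)k}\eta\le1/g\qquad\text{for all }h_k<j\le H.$$

If $h_r<H$, then also $h_{r-1}<H$. This gives $\lambda_1(H,r)+\lambda_0(H,r-1)\le2/g$, contradicting Lemma 3.6(a).

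Hence $h_r=H$. The sequence $\epsilon_k=g^{-h_k}$ is feasible in (1) for the budget $\Lambda B$. Its value is at most $Tg^{-H}+\Lambda R\le L^CR$. Lemma 3.1(a) completes the proof. ∎

## 4 Consequences

In this section $\alpha$ is fixed, and constants may depend on it. Let $q=(D-d)/(D+2)$ and $q_0=(D-d+1)/(D+2)$.

**Corollary 4.1 (Rounds).** For fixed $r$, we have $R^*(T,r,\infty)=\widetilde\Theta(T^\rho)$, with the following exponents.

(a) If $\alpha=0$, then $\rho=(d+1)/(d+2-q_0^r)$.

(b) If $\alpha>0$ and $M\ge3$, then $\rho=(d+2)/(d+3-q^r)$.

(c) If $\alpha>0$ and $M=2$, then $\rho=(d+2)/(d+3)$ whenever $r\ge3$ and $q^{r-1}\le(d+2)/(D+2)^2$. For $D=1$, this holds at $r=3$.

When $\alpha>0$, no amount of communication improves on the exponent $(d+2)/(d+3)$. If also $M\ge3$ and $d<D$, then the number of rounds needed for regret $\widetilde O(T^{(d+2)/(d+3)})$ is $(1+o(1))\log\log T/\log(1/q)$.

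*Proof.* Let $\iota_k=\mathbf 1\{\alpha_k=0\}$, so that $\alpha_k+\epsilon_{k-1}\asymp\epsilon_{k-1}^{\iota_k}$. Define

$$z_0=0,\qquad z_k=\frac{1+(D-d+\iota_k)z_{k-1}}{D+2}.$$

Put $z=z_r$ if $\alpha=0$, and $z=\min\{z_r,1/(d+2)\}$ otherwise.

Suppose that a sequence has value $R$ in (1). Induction gives $\epsilon_k\ge cR^{-z_k}$, with $c$ independent of $k$ because $D-d+\iota_k<D+2$. If $\alpha>0$, the term $k=r$ also gives $\epsilon_r\ge cR^{-1/(d+2)}$. Since $R\ge T\epsilon_r$, we obtain $R\ge cT^{1/(1+z)}$.

Conversely, let $R=T^{1/(1+z)}$ and $\epsilon_k=R^{-z_k}$, capping $z_k$ at $1/(d+2)$ when $\alpha>0$. This sequence is non-increasing and has value $O(R)$. Thus $\Phi\asymp T^{1/(1+z)}$, uniformly in $r$.

Solving the recursion gives (a) and (b). In case (c) we have $\iota_{r-1}=1$ and $z_{r-2}\ge1/(D+2)$. Therefore

$$z_{r-1}\ge\frac{1-q^{r-1}}{d+2}+\frac1{(D+2)^2}\ge\frac1{d+2},$$

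and so $z_r\ge1/(d+2)$. The claim about unlimited communication is the case $r=T$ of Theorem 3.7.

Finally, in case (b), $\Phi\asymp T^{(d+2)/(d+3)}T^{\Theta(q^r)}$. By Theorem 3.7, the condition $q^r\log T\le1$ is sufficient for the optimal rate, and $q^r\log T\le C(\log\log T)^2$ is necessary. ∎

**Corollary 4.2 (Bits).** Let $d_r=d/(1-(1-d/D)^r)$. For fixed $r$ and all $B$, the regret is $\widetilde\Omega(TB^{-1/d_r})$, and this is tight when $B\le T^{d_r/(d_r+3)}$. With any number of rounds, the regret is $\widetilde\Omega(TB^{-1/d})$. For $\alpha>0$, a budget of $\widetilde\Theta(T^{d/(d+3)})$ bits per client is necessary and sufficient for the optimal rate.

*Proof.* The constraints $N_k\le B$ give $\epsilon_k\ge B^{-1/d_k}$ by induction. Taking equality gives a value of at most $TB^{-1/d_r}+2B^{1+2/d_r}$. The remaining claims follow from Theorem 3.7 with $r=T$ and the definition of $\Phi_\infty$. ∎

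For illustration, the exponents for $D=2$ and $d=1$ are as follows.

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r\to\infty$ |
|---|---|---|---|---|---|
| $\rho$ for $\alpha=0$ | 4/5 | 8/11 | 16/23 | 32/47 | 2/3 |
| $\rho$ for $\alpha>0$, $M=2$ | 4/5 | 16/21 | 3/4 | 3/4 | 3/4 |
| $\rho$ for $\alpha>0$, $M\ge3$ | 4/5 | 16/21 | 64/85 | 256/341 | 3/4 |
| $d_r$ | 2 | 4/3 | 8/7 | 16/15 | 1 |

## 5 Conclusion

We have determined how regret, rounds and bits trade off in the personalised federated $\mathcal X$-armed bandit. With two clients, one of the two holders of any secret is the client who benefits from it, and cheap exploration by that client lets the search finish in finitely many rounds. With three, the secret can be split between two clients who both find it costly to explore.

Our analysis keeps the number of clients fixed and requires $d>0$. It does not cover rounds triggered by a client's private observations. Removing these restrictions, and closing the logarithmic gaps, remain open.

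## Appendix A: Supplementary Proofs

### A.1 Proof of Lemma 3.1

(a) Given a sequence feasible for $\kappa B$, set $\epsilon'_k=\min\{1,\kappa^{1/d}\epsilon_k\}$. If $\epsilon_k'<1$, then $N'_k\le N_k/\kappa$ and the $k$th cost does not increase. If $\epsilon_k'=1$, then $N_k'=1$ and the cost is at most $2$. The term $T\epsilon_r$ grows by a factor of at most $\kappa^{1/d}$. Since $\Phi\ge1$, the claim follows.

(b) We have $N_r\ge\epsilon_r^{-d}$ and $\alpha_r=\alpha$, so $\Phi\ge\Phi_\infty\ge\min_\epsilon(T\epsilon+1/\epsilon)\ge\sqrt T$. The constant sequence gives $\Phi\le T+2$.

Let $\epsilon$ attain $\Phi_\infty$, so that $\epsilon\ge1/(T+2)$. Put

$$\beta=\max\Big\{\frac{D-d}D,\frac{D-d+1}{D+2}\Big\}<1,\qquad\epsilon_k=\epsilon^{1-\beta^k}.$$

Substitution gives $N_k\le\epsilon^{-d}$, $N_k\epsilon_k^{-2}\le\epsilon^{-d-2}$ and $N_k\epsilon_k^{-2}\epsilon_{k-1}\le\epsilon^{-d-1}$. Moreover, $\epsilon_r\le e\epsilon$ once $\beta^r\log(T+2)\le1$. ∎

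### A.2 Proof of Lemma 3.2

By Hoeffding's inequality, an estimate at depth $l$ errs by more than $2^{-l}$ with probability at most $2T^{-3}$. At most $MT$ estimates are started. Suppose that all completed estimates are accurate. Then so are their convex combinations.

Fix a maximiser $x^*$. Inductively, $\mathcal A$ contains the centre of the depth-$h$ cell containing $x^*$. At stage $l$, the representative of the cell of $x^*$ has gap at most $2^{-l}$. Its estimate is therefore within $3\cdot2^{-l}$ of the best, and the cell is retained.

A retained representative has gap at most $6\cdot2^{-l}$. By the inequality in Remark 2.3, every point of its cell has gap at most $13\cdot2^{-l}$. A ball of that radius meets $O(1)$ cells of depth $l$, so Assumption 2.2 gives the count. ∎

### A.3 Proof of Lemma 3.3

Every share lies in $[0,L+1]$, so $0\le F^s\le\ell_0$. Also $\gamma/w_n\le1$ and $8\tau-4\in[\frac14,1]$. This gives the range of the objectives.

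The functions $\psi$, $\psi^\circ$ and $\varphi_v$ are piecewise linear, and at almost every point at most one of them has a non-zero gradient. Hence each $\mu_n$ is $1$-Lipschitz.

**Gaps.** For $x\in K$, define

$$E_j(x)=(L+1)y_j-\sum_{v\text{ of depth }j}(L+\theta_v)\varphi_v(x).$$

Then $\tau-\mu_1'=\gamma\sum_jE_j$ on $K$. Outside a needle, $E_j\ge0$. Moreover, $E_j(x)\ge y_j$ unless $x$ lies in an on node of depth $j$.

For $n\ne1$, we have $\mu_1-\mu_n\ge\frac1{32}-\ell_0\ge\frac1{64}$ on $K$. Since $\mu'_n(x^\circ)=\tau$,

$$\Delta_n\ge\tau-\mu'_n\ge\gamma\sum_jE_j+\tfrac\alpha{64}\mathbf 1\{n\ne1\}\quad\text{on }K.\tag{8}$$

This proves (b). Under $P_H^{11}$, the value of $\mu'_1$ is $\tau+\gamma y_H$ at the centre of $V_H$ and at most $\tau$ outside $V_H$. This proves (c).

**The event $G$.** Nodes not on the path $V$ are independently on with probability $p$. Group the depth-$j$ nodes by their last common ancestor with $V_j$. The expected number that are live is at most $\sum_{i\le j}(pb)^{j-i}\le(g+1)g^{dj}$. Markov's inequality and a union bound show that $G$ fails with probability at most $g(g+1)/L^2\le\eta$.

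**Covering numbers.** Assume $G$. If $\epsilon\ge\frac1{32}$, then $16^D$ balls cover $\mathcal X$.

Let $\epsilon<\frac1{32}$. Every $\epsilon$-optimal point has value at least $\tau-\epsilon>\frac12$, so it lies in the support of $\psi$ or of $\psi^\circ$. Those in the support of $\psi^\circ$ are within $4\epsilon$ of $x^\circ$ and need $4^D$ balls. In the support of $\psi$ but outside $K$,

$$\tau-\mu'_n(x)\ge\gamma y_1+\operatorname{dist}(x,K)/4.$$

*Case $\epsilon\ge\gamma y_1$.* The remaining points are covered by $(5+\ell_0/\epsilon)^D$ balls. This is at most $6^D$ if $\epsilon\ge\ell_0$. Otherwise $\ell_0/\epsilon\le4Lg^2/\gamma$, and the count is at most $L^{2D}\le\ell_0^{-d}\le\epsilon^{-d}$.

*Case $\epsilon<\gamma y_1$.* The remaining points lie in $K$. Let $j\le H$ be largest with $\gamma y_j>\epsilon$. By (8), those outside a needle lie in live nodes of depth $j$, and a needle also lies in such a node. We claim that each of these nodes needs at most $L^{2D}$ balls.

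If $j<H$, this holds because $\ell_j/\epsilon\le4Lg^2/\gamma$. If $j=H$, then on a leaf $v$ the function $\mu_n'$ is a constant plus $\kappa\varphi_v$, where $\kappa\ge\gamma^2L$. Since $\epsilon<\kappa y_H$, its $\epsilon$-optimal points in $v$ are within $4\epsilon/\gamma^2$ of $c_v$. This proves the claim.

The total in this case is at most $L^{2D+2}g^{dj}=\ell_j^{-d}\le\epsilon^{-d}$. In every case $16^D\epsilon^{-d}$ balls suffice. ∎

### A.4 Two Auxiliary Lemmas

**Lemma A.1 (Factorisation).**

(a) Given the seed and the instance, the probability that $\Pi_{\le k}=\pi$ is a product $\prod_nf_n(\pi,\mu_n)$. The factor $f_n$ depends on the round-$k$ messages only through that of client $n$.

(b) Given the instance and $\Pi_{\le k}$, the law of client $n$'s history up to $t_{k+1}$, including its next message, depends only on $\mu_n$ and $\Pi_{\le k}$.

*Proof.* Let $U_n$ collect client $n$'s private coins and the uniform variables that generate its rewards. The $U_n$ are independent.

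The event $\{\Pi_{\le k}=\pi\}$ is the intersection over $n$ of the following events: client $n$, when fed the broadcasts in $\pi_{<k}$, sends its own messages in $\pi$. The $n$th event depends only on $U_n$, $\mu_n$, $\pi_{<k}$ and client $n$'s last message. This proves (a). It also shows that the conditional law of $U_n$ depends only on $\mu_n$ and $\pi$, which proves (b). ∎

**Lemma A.2 (Cost of Sampling).** Fix $s$, $j$ and $k\le r+1$. Let $J$ be the set of depth-$j$ nodes inside which holder $s$ makes more than $\eta^2y_j^{-2}$ pulls by time $t_k$.

(a) Starting from $P_j^{00}$, raise holder $s$'s share at $V_j$ by $1$ (or by $2$, if $s=1$). The joint law of $V$, the node variables and the run through round $k$ changes by at most $4\eta+P_j^{00}(V_j\in J)$ in total variation. For $k=r+1$ this refers to the entire run.

(b) If $h<j$ and the second inequality in (7) holds, then $P^{00}_{h+1}(V_j\in J)\le2\eta$.

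*Proof.* (a) Condition on $V$ and the node variables. The two instances differ only in $\mu_{n_s}$, only inside $V_j$, and by at most $2y_j$.

Stop the run just before the holder exceeds $\eta^2y_j^{-2}$ pulls in $V_j$. Each such pull contributes at most $\frac{16}3(2y_j)^2$ to the relative entropy of the stopped runs. By the chain rule and Pinsker's inequality, they are within $4\eta$ in total variation. Removing the stopping rule adds at most its probability of being triggered under $P_j^{00}$.

(b) By (5), $P_{h+1}^{00}$ conditions $Q$ on an event of probability $p^h(1-p)$. Let $J'$ consist of those nodes of $J$ that are contained in an off node of depth $h+1$. Since $V$ is independent of the run under $Q$,

$$P^{00}_{h+1}(V_j\in J)\le\eta+\frac{\mathbb E_Q[\mathbf 1_G|J'|]}{p^h(1-p)b^j}.$$

The nodes of $J'$ are disjoint. By Lemma 3.3(b), each accounts for regret at least

$$\eta^2y_j^{-2}\big(\gamma y_{h+1}+\tfrac\alpha{64}\mathbf 1\{n_s\ne1\}\big)\ge L^{-C}g^{2j}\big(g^{-h}+\alpha\mathbf 1\{n_s\ne1\}\big).$$

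On $G$ the instance is valid, so its expected regret is at most $R$. By (4) and (7), the fraction above is at most $CgL^C/\Lambda$. This is at most $\eta$ when $\Lambda$ is a large enough power of $L$. ∎

### A.5 Proof of Lemma 3.5

**Step 1: the holder cannot locate the path.** Let $J$ be any set of depth-$j$ nodes determined by $\Pi_{<k}$, $Y^s$, the node variables at depth $j$, and holder $s$'s history through its $k$th message. We claim that

$$P_{j-1}(V_j\in J)\le P_h(V_j\in J)+g(\delta+\eta),\tag{9}$$

and that, if $h<j-1$,

$$P_{j-1}(V_j\in J)\le P^{00}_{h+1}(V_j\in J)+g(\delta+\eta).\tag{10}$$

Let $X$ consist of $V$, $\Pi_{<k}$, $Y^s$ and the node variables at depth $j$. By Lemma A.1(b), the probability of $\{V_j\in J\}$ given $X$ is the same function of $X$ under all our laws. It therefore suffices to compare the laws of $X$.

Fix $h<i<j$. The variable $X$ is a function of $(\Gamma_i,Y^s,\Pi_{\le k-1})$. By hypothesis, its laws under $P_i^{00}$ and $P_i^{[1-s]}$ are within $\delta$.

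Moreover, $X$ involves the node $V_i$ only through its shares. By (5) and (6), its laws under $P_i^{[1-s]}$ and $P_i$ are within $\eta$.

So the laws of $X$ under $P_i$ and $P_i^{00}$ are within $\delta+\eta$. The same is true of $P_i$ and $P_{i-1}$, since $P_{i-1}$ is a mixture of $P_i$ and $P_i^{00}$. Chaining from $i=j-1$ down to $i=h+1$ proves (9) and (10).

**Step 2: too few bits.** Suppose that $N(h,j)>\Lambda B$. Let $W$ consist of all node variables except the bits $\xi^s_v$ at depth $j$. For nodes $v$ of depth $j$, put

$$p_v=Q(\xi^s_v=1\mid W,\Pi_{\le k}),\qquad J=\{v:|p_v-p|>\eta\}.$$

In Bayes' formula, all the factors of Lemma A.1(a) cancel except $f_{n_s}$. Thus $p_v$ depends only on $\Pi_{<k}$, holder $s$'s $k$th message, its shares at other depths, and the masks and selectors at depth $j$. So Step 1 applies to $J$.

Encode each transmitted bit together with its round number. This shows that the messages take at most $(2r+1)^{MB}\le(3T)^{MB}$ values. The bits $\xi_v^s$ are independent given $W$. Pinsker's inequality and superadditivity of mutual information then give

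$$2\eta^2\,\mathbb E_Q|J|\le\sum_vI(\xi^s_v;\Pi_{\le k}\mid W)\le MB\log(3T).$$

By (4),

$$P_h(V_j\in J)\le\frac{\mathbb E_Q|J|}{p^hb^j}\le\frac{CL^2\log T}\Lambda\le\eta.$$

The event that defines $P_{j-1}$ is determined by $(V,W)$. So under $P_{j-1}$, the posterior mean of $\xi^s_{V_j}$ given $(V,W,\Pi_{\le k})$ is $p_{V_j}$. The laws of this triple given $\xi^s_{V_j}=0$ and given $\xi^s_{V_j}=1$ are therefore at distance

$$\frac{\mathbb E_{P_{j-1}}|p_{V_j}-p|}{2p(1-p)}.$$

Conditioning further on $S_{V_j}=s$ at most doubles this distance. It turns the two laws into $P_j^{00}$ and $P_j^{[s]}$. Since $(\Gamma_j,Y^{1-s})$ is a function of $(V,W)$, (9) and (4) give

$$\lambda_s(j,k)\le\frac{\eta+P_{j-1}(V_j\in J)}{p(1-p)}\le2g^{D+1}\big(2\eta+g(\delta+\eta)\big)\le g^{D+3}(\delta+\eta).$$

**Step 3: too little regret.** Suppose that the second inequality in (7) holds, and take $J$ from Lemma A.2. Part (a) of that lemma gives $\lambda_s(j,k)\le4\eta+P_j^{00}(V_j\in J)$.

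If $h=j-1$, part (b) bounds the last term by $2\eta$. Otherwise, (5), (10) and part (b) give

$$P_j^{00}(V_j\in J)\le g\,P_{j-1}(V_j\in J)\le g\big(2\eta+g(\delta+\eta)\big).$$

In both cases $\lambda_s(j,k)\le g^{D+3}(\delta+\eta)$. ∎

### A.6 Proof of Lemma 3.6

There is a step $t$ with

$$P_H^{11}(x_{1,t}\in V_H)>1/4.\tag{11}$$

Otherwise Lemma 3.3(a) and (c) would give $R\ge\gamma y_HT(\frac34-\eta)>R$.

Under $Q$, the event in (11) has probability at most $b^{-H}$. The laws $P_H^{00}$ and $P_H^{10}$ arise by conditioning $Q$ on events of probability $p^{H-1}(1-p)$ and $p^H/2$, respectively. By (4) and $dH\ge3$,

$$P_H^{00}(x_{1,t}\in V_H)\le Cg^{-2},\qquad P_H^{10}(x_{1,t}\in V_H)\le Cg^{-2}.\tag{12}$$

**(a)** Condition on $\Gamma_H$ and the seed, whose law under $P_H^{aa'}$ does not depend on $a,a'\in\{0,1\}$. The families $Y^0$ and $Y^1$ are then independent. The law of the first depends only on $a$, and that of the second only on $a'$. By Lemma A.1(a),

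$$P_H^{aa'}(Y^0=y,\ \Pi_{\le r}=\pi\mid\Gamma_H,\Pi_0)=A_a(y,\pi)\,A'_{a'}(\pi),$$

where $A'_{a'}$ is the factor $f_{n_1}$ averaged over $Y^1$.

Let $\chi=(1-A'_1/A'_0)_+$, with $\chi=0$ where $A'_0=0$. For either value of $a$, the distance between the laws of $(\Gamma_H,Y^0,\Pi_{\le r})$ under $P_H^{a0}$ and $P_H^{a1}$ equals $\mathbb E_{P_H^{a0}}\chi$. For $a=0$ this is $\lambda_1(H,r)$.

The variable $\chi\in[0,1]$ depends only on $\Gamma_H$, $\Pi_{<r}$ and holder 1's last message. By Lemma A.1(b), that message is generated from $(Y^1,\Pi_{<r})$ by a fixed kernel. Hence

$$\mathbb E_{P_H^{10}}\chi\le\mathbb E_{P_H^{00}}\chi+\lambda_0(H,r-1)=\lambda_1(H,r)+\lambda_0(H,r-1).$$

Client 1 is never holder 1. So by Lemma A.1(b), its entire history is generated from $(Y^0,\Pi_{\le r})$ by a fixed kernel. With (12), this gives

$$P_H^{11}(x_{1,t}\in V_H)\le Cg^{-2}+\lambda_1(H,r)+\lambda_0(H,r-1).$$

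Comparison with (11) proves (a).

**(b)** Suppose that $N(H-1,H)>\Lambda B$. Apply Lemma 3.5 with $h=H-1$, $j=H$ and $\delta=0$; its hypothesis on leakage is then vacuous. Both leakages in (a) are at most $g^{D+3}\eta\le g^{-2}$, which is a contradiction.

Suppose instead that the second inequality in (b) fails. Apply Lemma A.2 with $s=1$, $h=H-1$, $j=H$ and $k=r+1$. It shows that $P_H^{02}$ and $P_H^{00}$ are within $6\eta$ on $V$ and the entire run. By (6) and (12),

$$P_H^{11}(x_{1,t}\in V_H)\le7\eta+Cg^{-2},$$

which contradicts (11). ∎
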